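# Who Pays for Learning in Decentralized Stackelberg Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two agents with different objectives learn by interacting, such as a platform and its user, someone bears the cost of learning. In the decentralized Stackelberg games of Donahue et al. (2024), the larger of the two players' regrets against the $\gamma$-tolerant benchmarks is of order $T^{2/3}$. We ask how this cost can be divided, and we determine the frontier up to logarithmic factors. Let $R_1$ and $R_2$ be the regrets of the leader and the follower, and let $R_3$ be the follower's regret for not best-responding. Targets between $\sqrt{|\mathcal A||\mathcal B|T}$ and $T$ can be met if and only if
$$R_1\cdot\operatorname{median}(R_1,R_2,R_3)^2\gtrsim|\mathcal A||\mathcal B|\,T^2 .$$
In particular, the follower can have $\sqrt T$ regret while the leader keeps $T^{2/3}$, but only by best-responding less well than standard bandit algorithms do. We also find the frontier when the two benchmarks have different regularizers. It shows that only one player's Stackelberg benchmark needs to be relaxed, and that hiding the follower's actions can raise the minimax regret from $T^{2/3}$ to linear.

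## 1 Introduction

A recommender system chooses a slate, a user chooses an item from it, and both are still finding out what they like. Exploration that informs one of them may harm the other. Donahue et al. (2024) model such systems as *decentralized Stackelberg games*, in which a leader and a follower move in turn and each sees only their own noisy rewards. They show that the two Stackelberg payoffs cannot both be attained with sublinear regret. They then introduce *$\gamma$-tolerant benchmarks*, and prove that the larger of the two regrets against these is $\tilde\Theta(T^{2/3})$.

A bound on the larger regret does not say whose regret it is. A designer may want to shield the human side at some cost to the platform, and the human may hold either role. We therefore ask: *how can the cost of learning be divided between the two players, and does the answer depend on what the leader observes?*

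The answer involves a third quantity. Besides the benchmark regrets $R_1$ and $R_2$, we track the follower's ordinary bandit regret $R_3$, measured against the best response to the action that the leader actually played.

- **A median law.** The only trade-off among the three regrets is $R_1\cdot\operatorname{median}(R_1,R_2,R_3)^2\gtrsim|\mathcal A||\mathcal B|T^2$. The lower bound holds for a centralized learner (Theorem 3.1). It is attained even if the leader never sees the follower's actions (Theorem 4.3).
- **A discontinuous frontier.** If the leader is allowed regret $T^x$, the follower's best exponent is $1-x/2$ for $1/2\le x<2/3$. At $x=2/3$ it drops from $2/3$ to $1/2$. A follower with the usual $\sqrt T$ guarantee on $R_3$ cannot obtain this improvement (Section 4.4).
- **One tolerant player suffices.** When actions are observed, either player can compete with their exact Stackelberg payoff while the other uses the tolerant benchmark, with $\tilde O(T^{2/3})$ regret for both (Corollary 5.3).
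- **The price of hidden actions.** For general regularizers, observing the follower's actions is as good as full centralization. Hiding them adds exactly one constraint, a floor on the follower's regret (Theorem 5.1). This floor can change the minimax exponent.

Our algorithms first learn the game to some accuracy $\delta$, and then settle the remaining near-ties in favor of one of the three objectives. The hard case is to settle them for the follower, who neither chooses the leader's action nor is seen by the leader. Here we use a dichotomy. If the follower's near-optimal responses give the leader noticeably different rewards, the follower can signal through those rewards cheaply. If they do not, the leader is nearly indifferent and can afford to keep exploring on the follower's behalf.

### 1.1 Related Work

The closest work is Donahue et al. (2024), from which we take the model and the benchmarks. Their objective is $\max(R_1,R_2)$. Their algorithm-independent lower bounds are proved for a centralized learner, so these do not separate the information structures. They give upper bounds for a common regularizer $c\epsilon^d$, and suggest player-specific regularizers as future work. Our hard instances extend theirs, and our first warmup algorithm is a variant of their approach.

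Bai et al. (2021) and Gan et al. (2023) study centralized learning with approximate best responses. Bai et al. prove a tight $\tilde\Theta(|\mathcal A||\mathcal B|/\epsilon^2)$ sample complexity. Evaluating the leader pessimistically or optimistically over an estimated best-response set is their idea. Kao et al. (2022) treat decentralized players with a common reward. Yu and Chen (2024) study general-sum games. Their follower best-responds myopically when it sees only its own rewards, and manipulates the leader when it has side information. Our follower has no side information, but the two players run a jointly designed pair of algorithms.

Regret frontiers have been studied across comparators (Koolen, 2013; Lattimore, 2015), between regret and estimation error (Simchi-Levi and Wang, 2023), and across players in matching markets (Xu et al., 2026). The branch $R_1R_2^2\gtrsim T^2$ of our frontier has the same shape as the regret–estimation trade-off. In mechanism design, Kandasamy et al. (2023) prove a $T^{2/3}$ lower bound on the maximum of three regrets, and use prices to shift regret between the agents and the seller. Our model has no transfers.

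Communication through actions is a standard device in multi-player bandits (Boursier and Perchet, 2019), as is the use of reward differences as a noisy channel (Shi and Shen, 2021; Huang et al., 2022; Pacchiano et al., 2023). In our setting such a channel need not exist. We also use phased elimination (Even-Dar et al., 2002) and optimism (Auer et al., 2002).

## 2 Model and assumptions

An instance consists of finite action sets $\mathcal A$ and $\mathcal B$ and mean rewards $v_1,v_2:\mathcal A\times\mathcal B\to[0,1]$. We call leader actions *rows*, follower actions *columns*, and pairs *cells*. Write
$$K=|\mathcal A|\ge2,\qquad M=|\mathcal B|\ge2,\qquad N=KM,\qquad \delta_{\min}=\sqrt{N/T},$$
where the horizon $T\ge N$ is known.

### 2.1 Interaction between players

In round $t$ the leader plays $a_t$. The follower sees $a_t$ and plays $b_t$. Player $i$ privately receives $v_i(a_t,b_t)+\xi_{i,t}$, where the $\xi_{i,t}$ are independent standard Gaussians.

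There are three information structures. In a *StrongDSG* the leader does not see $b_t$, and in a *WeakDSG* the leader does. In the *centralized* environment, one learner chooses both actions and sees both rewards. Each structure can simulate those listed before it. The players may agree on their algorithms in advance, but cannot communicate outside the game.

### 2.2 Benchmarks

Let $w(a)=\max_b v_2(a,b)$. For $\epsilon\ge0$ define
$$\mathcal B_\epsilon(a)=\{b: v_2(a,b)\ge w(a)-\epsilon\},\qquad V_\epsilon=\max_a\min_{b\in\mathcal B_\epsilon(a)}v_1(a,b),$$
$$\mathcal A_\epsilon=\Big\{a:\max_{b\in\mathcal B_\epsilon(a)}v_1(a,b)\ge V_\epsilon-\epsilon\Big\}.$$
A Stackelberg pair $(a^*,b^*)$ is one attaining the max–min in $V_0$.

A *regularizer* is a nondecreasing function $f:[0,\infty)\to[0,1]$ such that $f(0)=0$, $f(1)=1$, and $f(\epsilon)/\epsilon$ is nonincreasing on $(0,\infty)$. Hence $f(\epsilon)\ge\min(\epsilon,1)$, and $f(C\epsilon)\le Cf(\epsilon)$ for $C\ge1$.

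**Definition 2.1.** For a fixed tolerance $\gamma\in(0,1]$ and regularizers $f_1,f_2$, let
$$\beta_1=\inf_{0\le\epsilon\le\gamma}\big(V_\epsilon+f_1(\epsilon)\big),\qquad \beta_2=\inf_{0\le\epsilon\le\gamma}\Big(\min_{a\in\mathcal A_\epsilon}w(a)+f_2(\epsilon)\Big).$$

The *linear* regularizer $\min(\epsilon,1)$ gives the $\gamma$-tolerant benchmarks of Donahue et al. The regularizers $\min(c\epsilon^d,1)$, with $c\ge1$ and $0<d\le1$, give their generalized benchmarks. The regularizer $\mathbf 1[\epsilon>0]$ gives the player's exact Stackelberg payoff. (If there are several Stackelberg rows, the follower's payoff is taken at the worst one.)

### 2.3 Measuring regret

On a given instance, the three regrets are
$$T\beta_1-\mathbb E\sum_t v_1(a_t,b_t),\qquad T\beta_2-\mathbb E\sum_t v_2(a_t,b_t),\qquad \mathbb E\sum_t\big(w(a_t)-v_2(a_t,b_t)\big).$$
We write $R_1,R_2,R_3$ for their suprema over $(v_1,v_2)$, each taken separately. A follower who runs UCB or successive elimination in each row has $R_3=\tilde O(\sqrt{NT})$ against every leader. For uniform notation, we let $f_3$ be the linear regularizer.

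The notation $\tilde O$ hides powers of $\log T$ and a factor $1/\gamma$. Constants in $\Omega$ are absolute.

## 3 At most one regret can be protected

**Theorem 3.1.** *For the $\gamma$-tolerant benchmarks, every centralized algorithm satisfies $R_1,R_2=\Omega(\sqrt{NT})$ and*
$$R_1\cdot\operatorname{median}(R_1,R_2,R_3)^2=\Omega(NT^2).$$

The theorem follows from two lemmas that hold for all regularizers. Call $R_i$ *small at scale $\delta$* if $R_i\le Tf_i(\delta)/160$. The first lemma says that making two regrets small requires learning the game to accuracy $\delta$, and that the leader pays for this.

**Lemma 3.2.** *Fix a centralized algorithm and $\delta\in[\delta_{\min},1]$.*

*(a) If two of $R_1,R_2,R_3$ are small at scale $\delta$, then $R_1=\Omega(N/\delta^2)$.*

*(b) If $R_1$ and $R_2$ are small at scale $\delta$, then $R_2=\Omega(Nf_2(\delta)/\delta^2)$.*

| | prize column | spoiler (if present) | other columns |
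|---|---|---|---|
| each of $K-1$ risky rows | $(\frac12+g_1,\ \frac12)$ | $(0,\ \frac12+\lambda)$ | $(0,\ \frac12-\lambda)$ |
| the safe row | $(\frac12,\ z)$ | – | $(\frac12,\ z)$ |

*Table 1: Mean rewards $(v_1,v_2)$ for Lemma 3.2, with $\lambda=\delta/8$ and $g_i=f_i(\delta)/8$. Each risky row has at most one spoiler, in a hidden column. The value $z$ is $z^+=\frac12+\lambda+g_2$ or $z^-=\frac12-g_2$.*

*Proof sketch.* In Table 1, either every risky row has a spoiler or exactly one has none. In the first case, prizes must be avoided if $R_3$ is small, or if $R_2$ is small and $z=z^+$. In the second case, prizes must be played if $R_1$ is small, or if $R_2$ is small and $z=z^-$. For each pair of small regrets, some choice of $z$ therefore forces the algorithm to tell the cases apart. This takes $\Omega(N/\delta^2)$ pulls of cells worth $0$ to the leader. The full proof is in Appendix B.1. ∎

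**Lemma 3.3.** *(a) Every centralized algorithm has $R_1,R_2\ge\sqrt{NT}/20$. (b) In a StrongDSG, every pair of algorithms has $R_2\ge Tf_2(\delta_{\min})/20$.*

*Proof sketch.* Part (a) is the standard bandit lower bound, used similarly by Donahue et al. For (b), the leader's rewards are constant except for one bump that is too small to find. The follower may quickly learn which row contains the bump, but has no way to tell the leader. See Appendix B.2. ∎

*Proof of Theorem 3.1.* Let $r$ be the median regret and $\delta=160r/T$. By Lemma 3.3(a), $\delta\ge\delta_{\min}$. If $\delta\le1$, two regrets are small at scale $\delta$, and Lemma 3.2(a) gives $R_1=\Omega(NT^2/r^2)$. If $\delta>1$, then $r>T/160$ and $R_1\ge N/20$. ∎

## 4 Algorithms and regret bounds

### 4.1 A shared screening stage

Let $\epsilon_k=2^{-k}$ and $n_k=\lceil 8\cdot4^k\log T\rceil$. Our algorithms are built from three operations.

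**Announcements.** The leader sends a bit in an agreed round by playing one of two fixed rows. In a WeakDSG, the follower can do the same with two columns.

**Sweeps.** A *level-$k$ sweep* of row $a$ uses a nonempty set $S\subseteq\mathcal B$ known to the follower. The leader plays $a$ for $M$ consecutive *slots* of $n_k$ rounds, indexed by $b\in\mathcal B$. In slot $b$, the follower plays $b$ if $b\in S$, and plays the first element of $S$ otherwise. Player $i$ records the slot average $\hat v_i(a,b)$. The schedule does not depend on $S$, so the leader can estimate the values $\{v_1(a,b):b\in S\}$ without knowing $S$.

**Pruning.** After a sweep, the follower *prunes* $S$ to
$$\Big\{b\in S:\hat v_2(a,b)\ge\max_{b'\in S}\hat v_2(a,b')-2\epsilon_k\Big\}.$$

**Algorithm 1: Screen.** Start with live rows $L_0=\mathcal A$ and sets $S_0(a)=\mathcal B$. In phase $k=0,1,\dots$:

1. Sweep each $a\in L_k$ at level $k$ with $S_k(a)$. The follower prunes $S_k(a)$ to $S_{k+1}(a)$.
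2. The leader computes $\mathrm{lo}_k(a)=\min_b\hat v_1(a,b)$, $\mathrm{hi}_k(a)=\max_b\hat v_1(a,b)$, and $\theta_k=\max_{a\in L_k}\mathrm{lo}_k(a)$.
3. The leader announces $L_{k+1}=\{a\in L_k:\mathrm{hi}_k(a)\ge\theta_k-2\epsilon_k\}$.

Each algorithm below takes a parameter $\delta\in[\delta_{\min},1]$. It first runs Screen through phase $m$, where $m$ is the least integer with $\epsilon_m\le\delta$. All algorithms are cut off at round $T$.

### 4.2 Warmup algorithms

**Algorithm 2: Commit$(\delta)$.** After phase $m$, the leader keeps only one row, a maximizer of $\mathrm{lo}_m$. Screen then continues on that row.

**Algorithm 3: LeaderPicks$(\delta)$.** After phase $m$, the follower freezes the assignment of columns to slots used in that phase. The leader treats the slots of the rows in $L_{m+1}$ as bandit arms. For $k=0,1,\dots$, the leader announces the surviving slots, and each is played for $n_k$ rounds. The leader then drops every slot whose average is more than $2\epsilon_k$ below the best.

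**Proposition 4.1.** *In a StrongDSG, $(R_1,R_2,R_3)$ is bounded coordinatewise by*
$$\tilde O\big(N/\delta^2+Tf_1(\delta),\ \ Tf_2(\delta),\ \ \sqrt{NT}\big)\quad\text{for Commit}(\delta),$$
$$\tilde O\big(N/\delta^2+\sqrt{NT},\ \ Tf_2(\delta),\ \ T\delta\big)\quad\text{for LeaderPicks}(\delta).$$

*Proof sketch.* Screening takes $\tilde O(N/\delta^2)$ rounds and keeps $(a^*,b^*)$. Each surviving cell costs the follower $O(f_2(\delta))$ per round. Commit lets the follower go on refining its response, so the leader must prepare for the worst survivor. LeaderPicks gives the leader the best survivor, which is worth at least $V_0$. See Appendix C.2. ∎

### 4.3 Main algorithm

We now let the follower choose among the cells that the leader finds acceptable. A second parameter $\eta\in[\delta_{\min},\delta]$ controls how close the chosen cell must be to a best response.

**Algorithm 4: FollowerPicks$(\delta,\eta)$.** After phase $m$:

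1. *Acceptable cells.* The leader announces the slots $(a,b)$ with $a\in L_{m+1}$ and $\hat v_1(a,b)\ge\theta_m-2\epsilon_m$. Let $C(a)$ be the set of columns that the follower played in these slots of row $a$.
2. *Channel test (StrongDSG only).* The leader announces which of two cases holds.
   - **Flat:** $\mathrm{hi}_m(a)-\mathrm{lo}_m(a)\le4\epsilon_m$ for all $a\in L_{m+1}$. The players skip step 3 and resume Screen until round $T$.
   - **Channel:** some $a^\circ\in L_{m+1}$ has a larger spread. The leader announces $a^\circ$ and its highest and lowest slots. To send a bit, the follower repeats one of these two slots for $n_m$ rounds while the leader plays $a^\circ$. The leader decodes by comparing the average reward with $(\mathrm{hi}_m(a^\circ)+\mathrm{lo}_m(a^\circ))/2$.
3. *The follower directs play.* For $a\in L_{m+1}$, set $\ell(a)=m$ and $S(a)=S_{m+1}(a)$. Repeat the following.
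   - Using its latest estimates, the follower finds a row $a$ maximizing
   $$I(a)=\max_{b\in C(a)\cap S(a)}\hat v_2(a,b)+\epsilon_{\ell(a)},$$
   where $\max\emptyset=-\infty$. It sends $a$ to the leader. Both players increase $\ell(a)$ by one; call the new value $k$.
   - If $\epsilon_k<\eta$, the follower replaces $S(a)$ by $S(a)\cap C(a)$.
   - The players sweep $a$ at level $k$ with $S(a)$, and the follower prunes $S(a)$.

**Theorem 4.2.** *FollowerPicks$(\delta,\eta)$ has $R_1=\tilde O(N/\eta^2+Tf_1(\delta))$, $R_3=\tilde O(T\eta)$, and*
$$R_2=\begin{cases}\tilde O\big(Nf_2(\delta)/\delta^2+\sqrt{NT}\big)&\text{in a WeakDSG},\\[2pt] \tilde O\big(Tf_2(\delta_{\min})\big)&\text{in a StrongDSG}.\end{cases}$$

*Proof sketch.* The Stackelberg cell is acceptable and is never pruned. By optimism, the sweeps in step 3 cost the follower $\tilde O(\sqrt{NT})$ against $w(a^*)$. The leader sees unacceptable cells in only $\tilde O(N/\eta^2)$ rounds. The follower sends $\tilde O(K)$ bits, and the channel uses only cells that survived screening. In the flat case, every surviving cell is nearly as good for the leader as an acceptable one, so further screening is cheap. See Appendix C.3. ∎

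### 4.4 The median law

**Theorem 4.3.** *Consider the $\gamma$-tolerant benchmarks. Let $r_1,r_2,r_3\in[\sqrt{NT},T]$ satisfy*
$$r_1\cdot\operatorname{median}(r_1,r_2,r_3)^2\ge NT^2 .$$
*Then some pair of algorithms for the StrongDSG has $R_i=\tilde O(r_i)$ for $i=1,2,3$.*

*Proof.* Let $\delta=\operatorname{median}(r_1,r_2,r_3)/T$, so that $N/\delta^2\le r_1$. For linear regularizers, Proposition 4.1 and Theorem 4.2 give the following bounds, up to $\tilde O$.

| Smallest target | Algorithm | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|---|
| $r_1$ | LeaderPicks$(\delta)$ | $N/\delta^2+\sqrt{NT}$ | $T\delta$ | $T\delta$ |
| $r_2$ | FollowerPicks$(\delta,\delta)$ | $N/\delta^2+T\delta$ | $\sqrt{NT}$ | $T\delta$ |
| $r_3$ | Commit$(\delta)$ | $N/\delta^2+T\delta$ | $T\delta$ | $\sqrt{NT}$ |

In each line, the two larger targets are at least $T\delta$. ∎

Theorems 3.1 and 4.3 match. To read off their consequences, fix the action sets and ask for $R_1=\tilde O(T^x)$ and $R_2=\tilde O(T^y)$, with $x,y\in[1/2,1]$.

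**Unrestricted followers.** With no constraint on $R_3$, the pair $(x,y)$ is attainable exactly when
$$x\ge2/3\quad\textbf{or}\quad x+2y\ge2 .$$
The Pareto frontier is the half-open segment from $(1/2,3/4)$ toward $(2/3,2/3)$, together with the isolated point $(2/3,1/2)$. The minimax point $(2/3,2/3)$ is thus dominated. The two roles are also unequal. Giving the follower $\sqrt T$ regret leaves the leader's exponent unchanged, whereas giving the leader $\sqrt T$ regret raises the follower's exponent to $3/4$.

**Followers who best-respond well.** If we also require $R_3=\tilde O(\sqrt T)$, the condition becomes
$$x\ge2/3\quad\textbf{and}\quad x+2y\ge2 .$$
Such a follower can reach $R_2=\tilde O(\sqrt T)$ only if the leader's regret is nearly linear. The reason is that a slightly inferior response can keep the leader in a row that is good for the follower. A follower who insists on resolving every near-tie makes that row too costly for the leader.

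## 5 Benchmark parameters and the price of hidden actions

For linear regularizers, the three information structures have the same frontier. We now show that this depends on the regularizers.

For $\boldsymbol\delta=(\delta_1,\delta_2,\delta_3)\in[0,1]^3$, let $\mu=\max\{\operatorname{median}(\boldsymbol\delta),\delta_{\min}\}$ and
$$\nu=\begin{cases}\max\{\delta_1,\delta_2,\delta_{\min}\}&\text{in the centralized environment or a WeakDSG},\\ \delta_{\min}&\text{in a StrongDSG}.\end{cases}$$
Define
$$\rho_1=Tf_1(\delta_1)+\frac N{\mu^2}+\sqrt{NT},\qquad \rho_2=Tf_2(\delta_2)+\frac{Nf_2(\nu)}{\nu^2}+\sqrt{NT}.$$

**Theorem 5.1.** *Fix any regularizers and any of the three information structures.*

*(a) For every $\boldsymbol\delta$, some algorithms have $R_1=\tilde O(\rho_1)$, $R_2=\tilde O(\rho_2)$, and $R_3=\tilde O(T\delta_3+\sqrt{NT})$.*

*(b) For any algorithms, some $\boldsymbol\delta$ satisfies $R_1=\Omega(\rho_1)$, $R_2=\Omega(\rho_2)$, and $R_3=\Omega(T\delta_3)$.*

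*Proof sketch.* For (a), run the algorithm that protects the smallest $\delta_i$. For (b), take $\delta_i$ to be the scale at which $R_i$ becomes small, and apply Lemmas 3.2 and 3.3. See Appendix D.1. ∎

Keeping the rewards private therefore costs at most logarithmic factors. Hiding the follower's actions adds only the constraint $R_2\gtrsim Tf_2(\delta_{\min})$.

LeaderPicks and FollowerPicks require a follower who reacts to the leader's messages. Some such dependence is necessary. Call a follower *separable* if it runs an independent bandit algorithm in each row, which sees only the responses and rewards in that row. The concrete followers of Donahue et al. are separable.

**Proposition 5.2.** *Suppose the follower is separable, in a WeakDSG or a StrongDSG. For every $\delta\in[\delta_{\min},1]$, either $R_1=\Omega(1/\delta^2)$, or $R_i=\Omega(Tf_i(\delta))$ for both $i=1,2$.*

The proof is in Appendix B.3. We can now compare the settings under the original objective $\max(R_1,R_2)$.

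**Corollary 5.3.** *Fix the action sets, and let $f_i(\epsilon)=\epsilon^{d_i}$ on $(0,1]$, with $d_1,d_2\in[0,1]$. The optimal value of $\max(R_1,R_2)$ is $\tilde\Theta(T^\kappa)$, where $\kappa$ is given below. The last three columns evaluate $\kappa$ at sample values of $(d_1,d_2)$.*

| Setting | $\kappa$ | $(1,\frac12)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| Centralized or WeakDSG | $\frac{2}{2+\max(d_1,d_2)}$ | $2/3$ | $2/3$ | $2/3$ |
| StrongDSG | $\max\Big\{\frac{2}{2+\max(d_1,d_2)},\ 1-\frac{d_2}2\Big\}$ | $3/4$ | $2/3$ | $1$ |
| Separable follower | $\frac{2}{2+\min(d_1,d_2)}$ | $4/5$ | $1$ | $1$ |

The proof is in Appendix D.2. Recall that $d_i=0$ gives player $i$ the exact Stackelberg benchmark. Donahue et al. show that the two players cannot both have it. The corollary shows that either one can have it when actions are observed, and that only the leader can when the follower's actions are hidden.

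## 6 Discussion

We determined how the cost of learning can be divided in a decentralized Stackelberg game. The leader pays for learning the game to some accuracy. Below that accuracy, one of three objectives can be protected and the other two must give way. For a designer, this means that a strong best-response guarantee for the follower can work against the follower, and that revealing the follower's actions matters only for the follower's regret.

Our bounds treat $\gamma$ as a constant, are tight only up to logarithmic factors, and do not address targets for $R_3$ below $\sqrt{NT}$. As in Donahue et al., the algorithms are prescribed, and we do not claim that following them is an equilibrium. It would be interesting to know which points of the frontier survive when each player may deviate.

# Appendix

## A Auxiliary notation and lemmas

A round on cell $(a,b)$ *costs* $\beta_1-v_1(a,b)$ in $R_1$, $\beta_2-v_2(a,b)$ in $R_2$, and $w(a)-v_2(a,b)$ in $R_3$. Call the cell *$\epsilon$-good* if $a\in\mathcal A_\epsilon$ and $b\in\mathcal B_\epsilon(a)$.

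**Lemma A.1.**

*(i) $\beta_1\le V_0$ and $\beta_2\le w(a^*)$. In particular, every cost is at most $1$.*

*(ii) An $\epsilon$-good cell costs at most $2f_2(\epsilon)/\gamma$ in $R_2$ and at most $\epsilon$ in $R_3$.*

*(iii) A cell with $v_1\ge V_\epsilon-\epsilon$ costs at most $2f_1(\epsilon)/\gamma$ in $R_1$.*

*Proof.* For (i), take $\epsilon=0$ in Definition 2.1 and note that $a^*\in\mathcal A_0$. The bound on the $R_3$ cost is the definition of $\mathcal B_\epsilon$. For the remaining bounds, if $\epsilon\le\gamma$, use $\epsilon$ in the infimum together with $\epsilon\le f_i(\epsilon)$. If $\epsilon>\gamma$, then $f_i(\epsilon)/\gamma\ge1$. ∎

For any regularizer $f$, the ratio $f(\epsilon)/\epsilon^2$ is nonincreasing. So for $\delta\in[\delta_{\min},1]$,
$$Nf(\delta)/\delta^2\le Tf(\delta_{\min})\le Tf(\delta)\qquad\text{and}\qquad N\le\sqrt{NT}\le Tf(\delta_{\min}).\tag{1}$$

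**Lemma A.2.** *Let $f$ be a regularizer. Suppose that each of at most $T$ rounds has a level $k\ge0$, that at most $Nn_k$ rounds have level $k$, and that each of these costs at most $Cf(\epsilon_k)$. Then levels $0,\dots,m$ cost $O(CN\log T\cdot f(\epsilon_m)/\epsilon_m^2)$, and all levels together cost $O(CT\log T\cdot f(\delta_{\min}))$.*

*Proof.* For $k\le m$ we have $f(\epsilon_k)\le2^{m-k}f(\epsilon_m)$, so $\sum_{k\le m}4^kf(\epsilon_k)\le2\cdot4^mf(\epsilon_m)$. This gives the first bound. Apply it to the last $m$ with $\epsilon_m\ge\delta_{\min}$ and use (1). Each round of a higher level costs at most $Cf(\delta_{\min})$. ∎

**Information bounds.** We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the joint convexity of KL. We also use the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). For one algorithm run on instances $v$ and $v'$, the laws of the transcript satisfy
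$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})=\tfrac12\sum_{a,b}\mathbb E_v[n(a,b)]\sum_{i=1,2}\big(v_i(a,b)-v_i'(a,b)\big)^2,\tag{2}$$
where $n(a,b)$ counts the observed pulls of $(a,b)$. The same formula applies to a transcript cut by a stopping rule, since the later rounds can be replaced by pulls of an uninformative dummy arm.

## B Proofs of regret lower bounds

### B.1 Proof of Lemma 3.2

**Instances.** We use Table 1. Note that $\lambda\le g_i\le\min\{f_i(\lambda),1/8\}$. Fix $z\in\{z^+,z^-\}$.

Under $P$, each risky row has a spoiler in an independent, uniformly random non-prize column. Under $Q_a$, the same holds except that the risky row $a$ has no spoiler. Let $Q$ be the average of the $Q_a$. These are the usual hard inputs for an AND–OR tree (cf. Saks and Wigderson, 1986). We use the same letters for the induced laws of the interaction.

A *probe* is a pull of a non-prize cell in a risky row. Let $Y$ be the number of probes, and let $X$ be the number of pulls of prize cells in risky rows.

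**Benchmarks.** Consider an instance drawn from $Q$. For $\epsilon<\lambda$, the prize is the only $\epsilon$-best response in the unspoiled row. Hence $V_\epsilon=\frac12+g_1$, and $\mathcal A_\epsilon$ contains only that row. For $\epsilon\ge\lambda$, we have $V_\epsilon\ge\frac12$, all rows have $w\ge\frac12-g_2$, and $f_i(\epsilon)\ge g_i$. Therefore $\beta_1=\frac12+g_1$ and $\beta_2=\frac12$.

Now consider an instance drawn from $P$, with $z=z^+$. For $\epsilon<\lambda$, the spoiler is the only $\epsilon$-best response in each risky row, so $\mathcal A_\epsilon$ contains only the safe row. For $\epsilon\ge\lambda$, all rows have $w\ge\frac12+\lambda$, and $f_2(\epsilon)\ge g_2$. Therefore $\beta_2=z^+$.

A worst-case regret is at least an average regret, so
$$R_1\ge g_1\,\mathbb E_Q[T-X]+\tfrac12\mathbb E_Q[Y],\tag{3}$$
$$R_3\ge\lambda\,\mathbb E_P[X],\tag{4}$$
$$R_2\ge g_2\,\mathbb E_P[X+Y]\qquad\text{if }z=z^+,\tag{5}$$
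$$R_2\ge g_2\,\mathbb E_Q[T-X-2Y]\qquad\text{if }z=z^-.\tag{6}$$
For (6), each of the $T-X-Y$ safe rounds costs $g_2$, and each probe costs at least $-\lambda\ge-g_2$.

**Few probes cannot separate $P$ from $Q$.** Let $n=N/(500\delta^2)$, so $n\le T/500$. Cut the transcript in the first round in which the number of probes would exceed $n$, keeping that round's actions but not its rewards. We claim that the laws of the cut transcript under $P$ and $Q$ are within $1/10$ in total variation.

Let $r=(M-1)/(400\lambda^2)$, and fix a risky row $a$. Make a second cut in the same way when the number of probes in row $a$ would exceed $r$. Fix the spoilers of the other rows, and compare having no spoiler in row $a$ with having one in column $b$. By (2), the divergence of the twice-cut transcripts is $2\lambda^2\,\mathbb E[n(a,b)]$, where the expectation is taken without the spoiler. These counts sum to at most $r$ over the $M-1$ choices of $b$. By convexity, the twice-cut laws satisfy
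$$\mathrm{KL}(Q_a\|P)\le\frac{2\lambda^2r}{M-1}=\frac1{200}.$$
So they are within $1/20$ in total variation.

Let $F_a$ be the event that the once-cut transcript contains more than $r$ completed probes of row $a$. For any event $D$ of the once-cut transcript, $D\setminus F_a$ is an event of the twice-cut transcript. Hence
$$P(D)\le Q_a(D)+\tfrac1{20}+P(F_a).$$
At most $n/r$ of the events $F_a$ occur together. Since $N\le4(K-1)(M-1)$, the average of $P(F_a)$ over risky rows is at most $n/((K-1)r)\le1/20$. Averaging over $a$ proves the claim.

**Two small regrets force many probes.** Let $E=\{X\ge T/2\}$. We choose $z$ so that $P(E)\le0.1$ and $Q(E^c)\le0.2$. Each case uses Markov's inequality.

- If $R_1$ and $R_2$ are small, take $z^+$. Then (3) gives $Q(E^c)\le0.1$, and (5) gives $P(E)\le0.1$.
- If $R_1$ and $R_3$ are small, take either value of $z$, and use (3) and (4) in the same way.
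- If $R_2$ and $R_3$ are small, take $z^-$. Then (4) gives $P(E)\le0.1$. We may assume $R_1\le n$, since otherwise (a) already holds. By (3), $\mathbb E_Q[Y]\le2n\le T/250$. By (6), $\mathbb E_Q[T-X]\le T/20+T/125$, so $Q(E^c)\le0.2$.

The events $E\cap\{Y\le n\}$ and $\{Y>n\}$ are determined by the cut transcript. The claim therefore gives
$$Q(Y>n)\ge Q(E)-Q(E\cap\{Y\le n\})\ge0.8-0.2=0.6,$$
and then $P(Y>n)\ge0.5$. By (3), $R_1\ge0.3n$, which proves (a). In the first case, (5) gives $R_2\ge g_2n/2$, which proves (b). ∎

### B.2 Proof of Lemma 3.3

Let $\lambda=\delta_{\min}/8$. Take $g=\lambda$ for (a) and $g=f_2(\delta_{\min})/8$ for (b). In both cases $\lambda\le g\le f_2(\lambda)$.

In the instance $J_a$, all means equal $\frac12$, except that $v_2=\frac12+g-\lambda$ throughout row $a$. The instance $J_{a,b}$ is obtained from $J_a$ by adding $\lambda$ to both means of the cell $(a,b)$.

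On $J_{a,b}$, for $\epsilon<\lambda$ we have $V_\epsilon=\frac12+\lambda$ and $\mathcal A_\epsilon=\{a\}$. For $\epsilon\ge\lambda$ we have $f_1(\epsilon)\ge\lambda$ and $f_2(\epsilon)\ge g$, and all means are at least $\frac12$. Hence $\beta_1=\frac12+\lambda$ and $\beta_2=\frac12+g$. In particular, no round has negative cost.

Suppose that $\mathbb E[n(a,b)]\le T/N$ on $J_a$. By (2), the divergence from $J_a$ to $J_{a,b}$ is at most $\lambda^2T/N=1/64$, so the total variation distance is below $0.1$.

(a) Here $J_a$ does not depend on $a$. Choose a cell with $\mathbb E[n(a,b)]\le T/N\le T/2$. On $J_{a,b}$, other cells are played at least $0.4T$ times in expectation. Each such round costs both players $\lambda$.

(b) On every $J_a$, the leader's rewards are independent $\mathcal N(\frac12,1)$ variables, whatever is played. In a StrongDSG, the law of the leader's action sequence is therefore the same on all $J_a$. Choose a row $a$ that is played at most $T/K\le T/2$ times in expectation under this law. Then choose $b$ with $\mathbb E[n(a,b)]\le T/N$ on $J_a$. On $J_{a,b}$, other rows are played at least $0.4T$ times in expectation. Each such round costs the follower $g$. ∎

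### B.3 Proof of Proposition 5.2

Take $\lambda$ and $g_i$ as in Table 1, and fix a row $a$ and two columns $b_1,b_2$. In instance $I_p$, for $p=1,2$, the cell $(a,b_p)$ has means $(\frac12+g_1,\frac12)$. The rest of row $a$ has means $(0,\frac12-\lambda)$, and all other rows have means $(\frac12,\frac12-g_2)$. As in Appendix B.1, $\beta_1=\frac12+g_1$ and $\beta_2=\frac12$, so no round has negative cost.

Let $n=\lceil\delta^{-2}\rceil\le2\delta^{-2}\le T/2$. By separability, the follower's first $n$ responses in row $a$ can be generated before play begins. Their laws under $I_1$ and $I_2$ have divergence at most $n\lambda^2/2\le1/64$, so they are within $0.1$ in total variation.

Let $G_p$ be the event that at most $n/2$ of these responses equal $b_p$. One of $G_1,G_2$ always occurs. Hence $\mathbb P_{I_p}(G_p)\ge0.45$ for some $p$.

Consider $I_p$ on the event $G_p$. If row $a$ is played at least $n$ times, the leader loses at least $n/4$. Otherwise, each player $i$ loses at least $g_iT/2$. One of these two cases has probability at least $0.2$. ∎

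## C Proofs for Section 4

**Clean event.** Let $G$ be the event that, for both players, every $k$, and every window of $n_k$ consecutive rounds, the average of $\xi_{i,t}$ over the window is at most $\epsilon_k$ in absolute value. There are at most $2T^2$ such conditions. Each fails with probability at most $2e^{-n_k\epsilon_k^2/2}\le2T^{-4}$. So $G^c$ contributes at most $4/T$ to each regret.

We assume $G$ from now on. Every completed level-$k$ average is then within $\epsilon_k$ of its mean. Off $G$, a player whose instructions become undefined acts arbitrarily.

Only $O(\log T)$ levels fit into $T$ rounds. The leader's announcements therefore take $O(N\log T)$ rounds in each algorithm. By (1), their cost is absorbed in all the stated bounds.

### C.1 Analysis of Screen

Pruning at level $k$ has two properties. It never removes a best response. And if $S$ contains a best response, then every survivor lies in $\mathcal B_{4\epsilon_k}(a)=\mathcal B_{8\epsilon_{k+1}}(a)$. By induction, whenever $S_k(a)$ is defined,
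$$\mathcal B_0(a)\subseteq S_k(a)\subseteq\mathcal B_{8\epsilon_k}(a).\tag{7}$$

**Lemma C.1.** *For each completed phase $k$ of Screen:*

*(i) $\hat v_1(a^*,b^*)\ge\theta_k-2\epsilon_k$, and so $a^*\in L_{k+1}$;*

*(ii) $\theta_k\ge V_{8\epsilon_k}-\epsilon_k$;*

*(iii) every cell with $a\in L_{k+1}$ and $b\in S_k(a)$ is $8\epsilon_k$-good.*

*Proof.* (i) By (7), each live row has $\mathrm{lo}_k(a)\le\min_{b\in\mathcal B_0(a)}v_1(a,b)+\epsilon_k\le V_0+\epsilon_k$. By induction $a^*$ is live, and its slot $b^*$ plays $b^*$. That slot has average at least $V_0-\epsilon_k\ge\theta_k-2\epsilon_k$.

(ii) Let $u_k=\max_{a\in L_k}\min_{b\in S_k(a)}v_1(a,b)$, so that $|\theta_k-u_k|\le\epsilon_k$. A row $a$ dropped in phase $j$ satisfies
$$\max_{b\in S_j(a)}v_1(a,b)\le\mathrm{hi}_j(a)+\epsilon_j<\theta_j-\epsilon_j\le u_j.\tag{8}$$
So a row attaining $u_j$ is not dropped in phase $j$. Since the sets $S_j(a)$ shrink, $u_j$ is nondecreasing in $j$.

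Every row now satisfies $\min_{b\in\mathcal B_{8\epsilon_k}(a)}v_1(a,b)\le u_k$. For a row in $L_k$, this follows from (7). For a row dropped in phase $j<k$, it follows from (8) and $\mathcal B_0(a)\subseteq S_j(a)$. Thus $V_{8\epsilon_k}\le u_k\le\theta_k+\epsilon_k$.

(iii) A row in $L_{k+1}$ has some $b\in S_k(a)$ with $v_1(a,b)\ge\theta_k-3\epsilon_k\ge V_{8\epsilon_k}-4\epsilon_k$. Together with (7), this gives the claim. ∎

By (iii), every cell swept in phase $k\ge1$ is $16\epsilon_k$-good, and this is trivial for $k=0$. We have $\delta/2<\epsilon_m\le\delta$. By Lemmas A.1 and A.2, the sweeps of phases $0,\dots,m$ contribute
$$\tilde O\big(N/\delta^2,\ \ Nf_2(\delta)/\delta^2,\ \ \sqrt{NT}\big)\tag{9}$$
to $(R_1,R_2,R_3)$. The first entry simply counts the rounds.

### C.2 Proof of Proposition 4.1

In both algorithms, every cell played after phase $m$, outside announcements, has $a\in L_{m+1}$ and $b\in S_m(a)$. It is therefore $8\epsilon_m$-good. By Lemma A.1(ii), these rounds cost $\tilde O(Tf_2(\delta))$ in $R_2$ and $O(T\delta)$ in $R_3$.

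**Commit.** Every later cell has $v_1\ge\theta_m-\epsilon_m\ge V_{8\epsilon_m}-2\epsilon_m$. By Lemma A.1(iii), these rounds cost $\tilde O(Tf_1(\delta))$ in $R_1$. Inclusion (7) continues to hold in the chosen row, so Lemma A.2 improves the bound on $R_3$ to $\tilde O(\sqrt{NT})$.

**LeaderPicks.** The frozen slots have fixed means, and the slot $(a^*,b^*)$ has mean $V_0\ge\beta_1$. The best slot is never dropped, and every slot played at level $k$ is within $8\epsilon_k$ of it. By Lemma A.2, these rounds cost $\tilde O(\sqrt{NT})$ in $R_1$.

Adding (9) and using (1) proves both bounds. ∎

### C.3 Proof of Theorem 4.2

**The flat case.** This case arises only in a StrongDSG. Screen runs until round $T$, and the cells of phase $k$ are $16\epsilon_k$-good. Lemmas A.1 and A.2 give $R_2=\tilde O(Tf_2(\delta_{\min}))$ and $R_3=\tilde O(\sqrt{NT})$.

Every $a\in L_{m+1}$ has $\mathrm{lo}_m(a)\ge\mathrm{hi}_m(a)-4\epsilon_m\ge\theta_m-6\epsilon_m$. So every cell swept after phase $m$ has
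$$v_1\ge\theta_m-7\epsilon_m\ge V_{8\epsilon_m}-8\epsilon_m.$$
Lemma A.1(iii) and (9) give $R_1=\tilde O(N/\delta^2+Tf_1(\delta))$. Since $\delta_{\min}\le\eta\le\delta$, the theorem holds in this case. In all other cases, the players run step 3.

**The follower's messages.** Each row is swept at most once per level. So the follower sends $O(K\log T)$ messages of $\lceil\log_2K\rceil$ bits each. In a WeakDSG these take $\tilde O(K)$ rounds.

In a StrongDSG, the average reward during one bit is within $2\epsilon_m$ of $\mathrm{hi}_m(a^\circ)$ or of $\mathrm{lo}_m(a^\circ)$, according to the bit. These two values differ by more than $4\epsilon_m$, so every bit is decoded correctly. The messages take $\tilde O(K/\delta^2)$ rounds, all on $8\epsilon_m$-good cells. Their cost is within (9).

**Regret for the follower.** By Lemma C.1(i), $b^*\in C(a^*)$. As a best response, $b^*$ is never pruned. Hence $b^*\in C(a^*)\cap S(a^*)$ at all times, and $I(a^*)\ge w(a^*)\ge\beta_2$. In particular, a chosen row always has $C(a)\cap S(a)\neq\emptyset$.

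Suppose that row $a$ is chosen, with index $I(a)$, for a sweep at level $k$. Every $b\in S(a)$ survived pruning at level $k-1$, so its latest estimate satisfies $\hat v_2(a,b)\ge I(a)-3\epsilon_{k-1}$. Therefore
$$v_2(a,b)\ge I(a)-4\epsilon_{k-1}\ge I(a^*)-8\epsilon_k\ge\beta_2-8\epsilon_k.$$
By Lemma A.2, the sweeps of step 3 cost $\tilde O(\sqrt{NT})$ in $R_2$.

**Regret for the leader, and best-response regret.** First consider the sweeps with $\epsilon_k\ge\eta$. They take $\tilde O(N/\eta^2)$ rounds, which bounds their cost in $R_1$. At such a sweep, $S(a)$ has so far been changed only by pruning, so $S(a)\subseteq\mathcal B_{8\epsilon_k}(a)$ as in (7). By Lemma A.2, these sweeps cost $\tilde O(\sqrt{NT})$ in $R_3$.

Now consider the sweeps with $\epsilon_k<\eta$. They use only columns in $C(a)$, for which
$$v_1\ge\theta_m-3\epsilon_m\ge V_{8\epsilon_m}-4\epsilon_m.$$
By Lemma A.1(iii), they cost $\tilde O(Tf_1(\delta))$ in $R_1$. Just before the first such sweep of row $a$, the argument for (7) gives $S(a)\subseteq\mathcal B_{8\eta}(a)$. The set only shrinks afterwards, so these sweeps cost at most $8T\eta$ in $R_3$.

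Adding (9) gives the stated bounds on $R_1$ and $R_3$, and gives $R_2=\tilde O(Nf_2(\delta)/\delta^2+\sqrt{NT})$. By (1), this last bound is also $\tilde O(Tf_2(\delta_{\min}))$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

In a StrongDSG, note that $Nf_2(\nu)/\nu^2=Tf_2(\delta_{\min})$.

(a) If $\operatorname{median}(\boldsymbol\delta)<\delta_{\min}$, then $\rho_1\ge T$, so the bound on $R_1$ is trivial. FollowerPicks$(1,\delta_{\min})$ meets the other two bounds.

Otherwise $\mu$ is the median. We apply Proposition 4.1 or Theorem 4.2 as follows.

- If $\delta_1$ is smallest, then $\mu\le\delta_2,\delta_3$. Use LeaderPicks$(\mu)$.
- If $\delta_3$ is smallest, then $\mu\le\delta_1,\delta_2$. Use Commit$(\mu)$.
- If $\delta_2$ is smallest, then $\mu\le\delta_1,\delta_3$, and $\nu=\delta_1$ except in a StrongDSG. Use FollowerPicks$(\delta_1,\mu)$.

(b) Let $\Gamma=\{2^j\delta_{\min}:j\ge0\}\cap[0,1]$. Let $\delta_i$ be the largest point of $\Gamma$ at which $R_i$ is not small, or $0$ if there is none. Then $R_i\ge Tf_i(\delta_i)/160$, and $R_i$ is small at every larger point of $\Gamma$. Lemma 3.3 supplies the terms $\sqrt{NT}$, and the middle term of $\rho_2$ in a StrongDSG.

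For the middle term of $\rho_1$, note that $\mu\in\Gamma$. If $2\mu\le1$, then two regrets are small at scale $2\mu$, and Lemma 3.2(a) gives $R_1=\Omega(N/\mu^2)$. If $2\mu>1$, then $N/\mu^2\le4N\le4\sqrt{NT}$, and Lemma 3.3(a) suffices.

It remains to treat the middle term of $\rho_2$ in the other two information structures. Again $\nu\in\Gamma$. If $2\nu\le1$, then $R_1$ and $R_2$ are small at scale $2\nu$, and Lemma 3.2(b) gives $R_2=\Omega(Nf_2(\nu)/\nu^2)$. If $2\nu>1$, the term is at most $4\sqrt{NT}$. ∎

### D.2 Proof of Corollary 5.3

For $d\in[0,1]$, let $\delta=(N/T)^{1/(2+d)}$. Then $\delta\in[\delta_{\min},1]$ and $N/\delta^2=T\delta^d$. For fixed action sets, this quantity is $\Theta(T^{2/(2+d)})$.

**The first two lines.** Take $d=\max(d_1,d_2)$. If $R_1$ or $R_2$ is not small at scale $\delta$, it exceeds $T\delta^d/160$. If both are small, Lemma 3.2(a) gives $R_1=\Omega(N/\delta^2)$. In a StrongDSG, Lemma 3.3(b) also gives $R_2=\Omega(T^{1-d_2/2})$. These lower bounds are matched by LeaderPicks$(\delta)$ when $d=d_2$, and by FollowerPicks$(\delta,\delta)$ when $d=d_1$.

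**The last line.** Take $d=\min(d_1,d_2)$. Proposition 5.2 gives the lower bound. For the upper bound, run Commit$(\delta)$ without announcements. They are not needed, because the follower can track the sweeps of each row by counting its visits to that row. The resulting follower is separable, and Proposition 4.1 gives $\max(R_1,R_2)=\tilde O(N/\delta^2+T\delta^d)$. ∎
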